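# NEGATIVE DOMINANCE WITHOUT SLOW VARIATION: THE SOLVABILITY THRESHOLD OF THE RUNGE-KUTTA EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexander proved that the implicit Runge-Kutta equations are solvable near a smooth solution when the Jacobian is essentially negative dominant and slowly varying. We determine how much dominance makes slow variation unnecessary. For a formula with invertible matrix $A$ and distinct nodes we define a number $\kappa(A)\in[0,\infty]$ by a finite computation. Let the off-diagonal row sums of the real Jacobian be at most $\theta<1$ times the modulus of its negative diagonal. If $\theta\kappa(A)<1$, the stage equations are uniquely solvable near a smooth solution, with step restrictions and error bounds independent of the stiffness, the dimension and the variation of the Jacobian. If $\theta\kappa(A)>1$, they have no solution for some linear problem whose exact solution is a polynomial. For $q\ge2$ stages, $\kappa$ has exact order $q^{3/2}$ for the Gauss formulae and $q^2$ for the Radau IIA formulae.

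## 1. Background, results, significance

**1.1. A prototype problem.** Let $d>0$, $0<\theta<1$, let $\varphi$ be a smooth function with values in $[0,1]$, and consider

$$y_1'=-d\,\varphi(t)(y_1-\theta y_2),\qquad y_2'=-d\,(1-\varphi(t))(y_2+\theta y_1).\tag{1.1}$$

Each component relaxes toward a fraction of the other. The maximum norm of a solution never increases, and the backward Euler equations are uniquely solvable for every step size. Yet for suitable $\varphi$, $d$, $\theta$ the equations of the three-stage Gauss formula are singular, as we show in §6. This happens even on the solution $y=0$, so smoothness of the computed trajectory gives no warning.

Alexander's theory [2], which uses concepts of Kreiss [14], excludes such behavior by two hypotheses: the Jacobian is essentially negative dominant, with some margin $\delta>0$, and it is slowly varying. The size of $\delta$ affects only the constants there. We ask whether a large enough margin can replace the second hypothesis, and if so, how large it must be.

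**1.2. The stage equations.** Apply a $q$-stage Runge-Kutta formula $(c,A,b)$ to $y'=f(t,y)$, $y\in\mathbb R^N$. Put $t_i=t_n+c_ih$, $Y=(Y_1,\dots,Y_q)$ and $F(Y)=(f(t_i,Y_i))_i$. A step requires a zero of the residual

$$G(Y):=\Psi+(A\otimes I)hF(Y)-Y,\tag{1.2}$$

where ordinarily $\Psi=e\otimes y_n$, $e=(1,\dots,1)^T$. The matrix $-G'(Y)$ has the form

$$L=I-(A\otimes I)\,h\operatorname{diag}(J_1,\dots,J_q).\tag{1.3}$$

Throughout, $A$ is real and invertible, and $W=(w_{ij})=A^{-1}$. We write $|\cdot|$ for the maximum norm and its subordinate matrix norm.

**1.3. Dominance and coupling.** Fix $0<\delta<1$ and put $\theta=1-\delta$. A real matrix function $J$ is *negative dominant* with margin $\delta$ if, for some $\sigma>0$ and all $k$,

$$J_{kk}<-\sigma,\qquad \sum_{l\ne k}|J_{kl}|<\theta|J_{kk}|.\tag{1.4}$$

For $\gamma\ge0$ let $\mathcal D(\theta,\gamma)$ be the closed convex set of real matrices satisfying

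$$\sum_{l\neq k}|J_{kl}|+\max\{\theta J_{kk},J_{kk}\}\le\gamma\quad\text{for all }k.$$

This is condition (1.17b) of [2], so the set contains the real essentially negative dominant matrices with constant $\gamma$.

Let $z(t)$ be a curve, in applications a smooth solution, and let $0<\tau\le\infty$. Put $Z=(z(t_i))_i$ and $B=\{Y:|Y-Z|<\tau\}$.

**Assumption 1.1.** *In the tube $|y-z(t)|<\tau$, over an interval containing the $t_i$, the function $f$ is continuously differentiable in $y$ and $f_y\in\mathcal D(\theta,\gamma)$.*

Nothing is assumed about the rate of variation of $f_y$.

A *P-matrix* is one whose principal minors are all positive; its inverse is again a P-matrix. If $A$ is a P-matrix and $S\subset\{1,\dots,q\}$, define the $q\times q$ matrix $T_S$ by

$$y=T_Su\iff y_j=u_j\ \ (j\in S),\qquad (Wy)_j=0\ \ (j\notin S).\tag{1.5}$$

Its columns in $S$ form the matrix $A_{\cdot S}A_{SS}^{-1}$, and its other columns vanish. It describes a component that is infinitely stiff at the stages in $S$ and has derivative zero at the others.

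**Definition 1.2.** A *coupling matrix* is a matrix $R$ with entries $R_{ij}=|(T_{S_i})_{ij}|$, where for each row $i$ a set $S_i$ not containing $i$ has been chosen. The *coupling number* $\kappa(A)$ is the largest spectral radius of a coupling matrix. If $A$ is not a P-matrix, we put $\kappa(A)=\infty$.

**1.4. Solvability: the main theorems.**

**Theorem 1.** *Let $\theta\kappa(A)<1$. There are positive constants $K$ and $\gamma_0$, depending only on $A$ and $\theta$, with the following property. If Assumption 1.1 holds and $h\gamma\le\gamma_0$, then for any $\Psi$*

$$|Y-\tilde Y|\le K\,|G(Y)-G(\tilde Y)|,\qquad Y,\tilde Y\in B.\tag{1.6}$$

*If also $K|G(Z)|<\tau$, then $G$ has exactly one zero in $B$.*

When $z$ is a solution and $\Psi=e\otimes y_n$, we have $|G(Z)|\le|y_n-z(t_n)|+O(h\sup|z'|)$. Thus stiffness does not restrict the step. When $\gamma=0$ and $\tau=\infty$ there is no restriction at all. Since $\Psi$ is arbitrary, the theorem also applies to the formulae of special type in [2], with $A$ their invertible block.

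**Theorem 2.** *Let the nodes be distinct and $\theta\kappa(A)>1$. For every $t_n$ and $h>0$ there is a $C^\infty$ matrix function $J(t)$ of order $N\le q$, negative dominant with margin $\delta$, such that the stage equations for*

$$y'=J(t)(y-z(t))+z'(t),\qquad y_n=z(t_n),\tag{1.7}$$

*have infinitely many solutions when $z=0$, and have none for a suitable polynomial $z$ with arbitrarily small coefficients.*

**Corollary 1.3.** *Let the nodes be distinct. The stage equations are uniquely solvable for all $h>0$ and all linear problems that are negative dominant with margin $\delta$ if and only if $(1-\delta)\kappa(A)\le1$.*

**Theorem 3.** *There is an absolute constant $a>0$ such that for all $q\ge2$*

$$a\,q^{3/2}\le\kappa(A)\le q^{3/2}\qquad\text{for the Gauss formula},$$

$$a\,q^{2}\le\kappa(A)\le(1+\sqrt2)\,q^{2}\qquad\text{for the Radau IIA formula}.$$

The first values, computed in §6, are as follows.

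| Formula | $\kappa(A)$ | Critical margin $1-1/\kappa$ |
|---|---|---|
| Gauss, $q=2$ | $\sqrt{1/3}$ | any $\delta>0$ suffices |
| Radau IIA, $q=2$ | $\sqrt{3/5}$ | any $\delta>0$ suffices |
| Gauss, $q=3$ | $\sqrt{5/3}$ | $\approx0.225$ |
| Radau IIA, $q=3$ | $\approx2.087$ | $\approx0.521$ |

**1.5. Discussion.** Earlier solvability results are of three kinds.

The first kind controls the variation of the Jacobian. This is the approach of [2]; for later work in this direction see Calvo, González-Pinto and Montijano [4] and Jay and Sokratova [10]. Theorem 1 needs no such control, and gives uniqueness in the whole tube. It does not assert convergence of the modified Newton method, a matter we return to in §5.

The second kind assumes a one-sided Lipschitz condition in an inner product norm [5, 6, 13]. The Gauss and Radau IIA formulae then behave well for every $q$ [7, §IV.14]. Negative dominant problems need not satisfy such a condition with a moderate constant [2, §1.5]. Theorems 2 and 3 show that for these problems the conclusion itself can fail.

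The third kind, the closest to ours, treats dissipative problems in a general norm; see Spijker [17], Hundsdorfer and Spijker [9], and Kraaijevanger [12]. A condition giving solvability for every problem dissipative in the maximum norm must cover all $\delta>0$ at once. For the formulae of Theorem 2 it therefore forces $\kappa(A)\le1$, which already excludes the three-stage formulae in the table. To our knowledge, neither the exact margin required by a formula nor its dependence on $q$ has been determined before.

The exponent $3/2$ is not apparent from the entries of $W$. Taking each $S_i$ to be the complement of $\{i\}$ gives the Jacobi matrix

$$(R_0)_{ij}=|w_{ij}|/w_{ii}\quad(i\ne j),\qquad (R_0)_{ii}=0,\tag{1.8}$$

whose spectral radius is the usual measure of the diagonal dominance of $W$. For the Gauss formulae that radius is only $O(q\log q)$. The larger value of $\kappa$ comes from components that are alternately stiff and nonstiff along a long run of stages.

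## 2. The Runge-Kutta matrix

In this section $A$ is a P-matrix. For $D=\operatorname{diag}(d_j)\ge0$ we have

$$\det(I+AD)=\sum_S d^S\det A_{SS}>0,\qquad d^S:=\prod_{j\in S}d_j.\tag{2.1}$$

Put $T(D)=(I+AD)^{-1}AD$. Then $y=T(D)u$ is the solution of $Wy+D(y-u)=0$.

**Lemma 2.1.** *$T(D)$ is a convex combination of the matrices $T_S$. If $d_i=0$, only sets $S$ not containing $i$ occur.*

*Proof.* Differentiating (2.1) with respect to the entries of $A$ gives

$$D\operatorname{adj}(I+AD)=\sum_{S\ne\emptyset}d^S\operatorname{adj}(A_{SS}),$$

each matrix on the right being padded with zeros. Multiply on the left by $A$ and divide by the determinant. Since $T_\emptyset=0$,

$$T(D)=\sum_S\frac{d^S\det A_{SS}}{\det(I+AD)}\,T_S.\qquad\square$$

For positive definite matrices this identity is known in determinantal sampling [16].

We shall use two facts of Perron-Frobenius theory [8, Chapter 8]. If $Rm\ge\lambda m$ for one coupling matrix and a nonzero $m\ge0$, then $\kappa\ge\lambda$. If $Rm\le\lambda m$ for all coupling matrices and one $m>0$, then $\kappa\le\lambda$. The next lemma is a converse of the second fact. It is a standard property of families whose rows are chosen independently; cf. [3].

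**Lemma 2.2.** *Let $\lambda>\kappa(A)$ and $\lambda\ge1$. There is a vector $m>0$ such that, in the norm $\|x\|_m=\max_i|x_i|/m_i$, we have $\|T(D)\|_m\le\lambda$ for every diagonal $D\ge0$.*

*Proof.* Choose a coupling matrix $R$ maximizing $e^T(\lambda I-R)^{-1}e$, and put $m=(\lambda I-R)^{-1}e>0$. Suppose another choice of row $i$ increased $(Rm)_i$ by $\alpha>0$. The resulting coupling matrix $R'$ would satisfy

$$(\lambda I-R')^{-1}e=m+\alpha(\lambda I-R')^{-1}e_i,$$

contradicting maximality. Hence $R'm\le Rm\le\lambda m$ for every coupling matrix $R'$. This bounds the rows $i\notin S$ of $T_S$, and its other rows are unit vectors $e_i^T$. Thus $\|T_S\|_m\le\lambda$, and Lemma 2.1 applies. □

## 3. Solvability of the stage equations

For $Y\in\mathbb R^{qN}$ let $y^k\in\mathbb R^q$ be the vector of the $k$th components of $Y_1,\dots,Y_q$.

*Proof of Theorem 1.* Choose $\lambda$ as in Lemma 2.2 with $\theta\lambda<1$, and put

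$$\|Y\|_m=\max_k\|y^k\|_m=\max_i|Y_i|/m_i.$$

First let $J_i\in\mathcal D(\theta,0)$ in (1.3), and let $LY=r$. For each $k$ we can write

$$h(J_iY_i)_k=-d_i(y_i^k-u_i^k),\qquad d_i=-h(J_i)_{kk}\ge0,\qquad |u_i^k|\le\theta|Y_i|.$$

If $d_i=0$ the whole row vanishes, and we take $u_i^k=0$. With $D_k=\operatorname{diag}(d_i)$, the equation $LY=r$ becomes

$$y^k=(I-T(D_k))\,r^k+T(D_k)\,u^k.\tag{3.1}$$

Hence $\|Y\|_m\le(1+\lambda)\|r\|_m+\theta\lambda\|Y\|_m$, and

$$|L^{-1}|\le K_0:=\frac{1+\lambda}{1-\theta\lambda}\cdot\frac{\max m_i}{\min m_i}.$$

Every matrix in $\mathcal D(\theta,\gamma)$ lies within distance $\gamma$ of $\mathcal D(\theta,0)$: replace by zero each row with nonnegative diagonal entry, and scale down the off-diagonal entries of the other rows as needed. Thus $|L^{-1}|\le K:=2K_0$ whenever $J_i\in\mathcal D(\theta,\gamma)$ and $h\gamma\le\gamma_0:=(2K_0|A|)^{-1}$.

Now $G(Y)-G(\tilde Y)=-L(Y-\tilde Y)$, where $J_i$ is the mean of $f_y(t_i,\cdot)$ over the segment from $\tilde Y_i$ to $Y_i$. This mean lies in $\mathcal D(\theta,\gamma)$ by convexity, and (1.6) follows.

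Finally, consider the set of $s\in[0,1]$ for which $G(Y)=(1-s)G(Z)$ has a solution in $B$. It contains $0$, and it is open by the inverse function theorem. It is closed because, by (1.6), the solutions lie in the compact subset $|Y-Z|\le K|G(Z)|$ of $B$. Hence it contains $1$. □

For Theorem 2 we construct a null vector first and the Jacobians afterward. Given $y^1,\dots,y^N\in\mathbb R^q$, put $M_j=\max_k|y_j^k|$. Call the family *admissible* if $M\ne0$ and every entry $y_j^k$ satisfies at least one of

$$\text{(a) } |y^k_j|<\theta M_j;\qquad \text{(b) } (Wy^k)_j=-d\,y_j^k\ \text{ for some }d>0;\qquad\text{(c) } y^k_j=0.$$

These properties persist when vectors are added to the family.

If $M_l>0$, $j\ne l$ and $w_{jl}\ne0$, we can make $M_j$ positive by adding the vector

$$\beta\Bigl(e_l-\frac{w_{jl}}{w_{jj}+d}\,e_j\Bigr),\qquad d=1+|w_{jj}|,\quad 0<\beta<\theta M_l.\tag{3.2}$$

It satisfies (a) at $l$, (b) at $j$, and (c) elsewhere.

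**Lemma 3.1.** *Suppose there is an admissible family with no more members than $M$ has nonzero entries. Then (1.3) is singular for some matrices $J_j$ of order $N\le q$ satisfying (1.4).*

*Proof.* Add vectors (3.2), each enlarging the support of $M$, until $w_{jl}=0$ whenever $M_j=0<M_l$. There are then $N\le q$ members. If $M_j=0$, then $(Wy^k)_j=0=y^k_j$, so (b) holds. If $M_j>0$, then (c) implies (a). Thus every entry satisfies (a) or (b).

In case (b), let row $k$ of $hJ_j$ be $-de_k^T$. Otherwise (a) holds. Choose $l$ with $|y^l_j|=M_j$, necessarily $l\ne k$, and let the row be

$$-d\,e_k^T+\frac{(Wy^k)_j+d\,y^k_j}{y^l_j}\,e_l^T.$$

By (a) this row satisfies (1.4) for large $d$. In both cases $h(J_jY_j)_k=(Wy^k)_j$. Therefore $LY=0$, and $Y\neq0$. □

*Proof of Theorem 2.* We construct the family required by Lemma 3.1.

Suppose first that $A$ is a P-matrix. Take a coupling matrix $R$, with sets $S_i$, and a nonzero $m\ge0$ such that $Rm=\kappa m$. Fix $\theta'\in(1/\kappa,\theta)$. For each $i$ with $m_i>0$ choose signs so that the vector $u^i=(\pm m_j)_j$ satisfies $(T_{S_i}u^i)_i=\kappa m_i$. Define $y^i$ by

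$$y^i_j=\theta'u^i_j\ \ (j\in S_i),\qquad ((W+\varepsilon I)y^i)_j=0\ \ (j\notin S_i).$$

As $\varepsilon\downarrow0$, $y^i_i\to\theta'\kappa m_i>m_i$. Thus $M\ge m$ for small $\varepsilon>0$. The entries in $S_i$ satisfy (a) or (c), and the others satisfy (b).

If $A$ is not a P-matrix, neither is $W$. Suppose that $\det W_{CC}<0$ for some $C$. Then $W_{CC}+dI$ is singular for some $d>0$, and a null vector, extended by zeros, is an admissible family with one member.

In the remaining case take a minimal set $C$ with $W_{CC}$ singular. By minimality $C$ lies in one strongly connected component $\Gamma$ of the directed graph of $W$. The block $W_{\Gamma\Gamma}$ is invertible because $W$ is. Let $v\in\mathbb R^\Gamma$ be a null vector of $W_{CC}$ extended by zeros, with $v_l=2$ for some $l\in C$. Put

$$y=(W_{\Gamma\Gamma}+\varepsilon I)^{-1}W_{\Gamma\Gamma}v\ \text{ on }\Gamma,\qquad y=0\ \text{ elsewhere}.$$

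This vector satisfies (b) on $C$ and tends to $v$ as $\varepsilon\downarrow0$. In particular $M_l>1$ for small $\varepsilon$. By strong connectivity we can add $|\Gamma|-1$ vectors (3.2), independent of $\varepsilon$, which bound $M_j$ away from zero throughout $\Gamma$. For small $\varepsilon$, the vector $y$ then satisfies (a) on $\Gamma\setminus C$, and the family is admissible.

Take the $J_j$ of Lemma 3.1 and set $J(t)=\sum_j\chi_j(t)J_j$, where the $\chi_j$ form a smooth nonnegative partition of unity with $\chi_j(t_j)=1$. Condition (1.4) is preserved. If $z$ vanishes at $t_n$ and at the stage times, the stage equations for (1.7) are

$$LY=(A\otimes I)\,h\,(z'(t_j))_j.$$

For $z=0$ they have infinitely many solutions. By Hermite interpolation there is a polynomial $z$ for which the right side lies outside the range of $L$, and every nonzero multiple of $z$ has the same property. □

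*Proof of Corollary 1.3.* Necessity is Theorem 2. Conversely, the strict inequalities (1.4) place the finitely many matrices $J(t_i)$ in $\mathcal D(\theta',0)$ for some $\theta'\in(0,\theta)$. Then $\theta'\kappa<1$, and the proof of Theorem 1 shows that $L$ is invertible. □

## 4. The Gauss and Radau IIA formulae

**4.1. A normal form.** Let $P_q$ be the Legendre polynomial. The nodes $c_1<\dots<c_q$ are the zeros of $\omega(t)=P_q(2t-1)$ for Gauss, and of $\omega(t)=(P_q-P_{q-1})(2t-1)$ for Radau IIA. The matrix $W$ maps $(p(c_j))$ to $(p'(c_j))$ whenever $\deg p\le q$ and $p(0)=0$. Writing $p(t)=t\omega(t)\sum_kx_k/(t-c_k)$, we find

$$p(c_j)=c_j\omega'(c_j)\,x_j,\qquad p'(c_j)=c_j\omega'(c_j)\,((\Delta+H)x)_j,$$

where $H$ is skew-symmetric, $\Delta$ is diagonal, and

$$H_{jk}=\frac1{c_j-c_k}\quad(j\ne k),\qquad \Delta_j=\frac1{c_j}+\sum_{k\ne j}\frac1{c_j-c_k}.$$

The differential equations of $P_q$ and of the Jacobi polynomial $P^{(1,0)}_{q-1}$ give

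$$\text{Gauss: }\ \Delta_j=\frac1{2c_j(1-c_j)};\qquad \text{Radau IIA: }\ \Delta_j=\frac1{2c_j}\ (j<q),\quad\Delta_q=\frac{q^2+1}2.$$

A diagonal similarity of $W$ induces one of every coupling matrix, and merely rescales the stages in (1.3). In this section we therefore replace $W$ by $\Delta+H$. Its symmetric part is positive definite, so it is a P-matrix. Put $\|x\|_\Delta^2=\sum\Delta_jx_j^2$.

**4.2. Upper bounds.**

**Lemma 4.1.** *If $x$ vanishes on $S$, then*

$$\sum_{j\in S}\nu_j(Hx)_j^2\le2q(q-1)\|x\|_\Delta^2,$$

*where $\nu_j=1$ for Gauss and $\nu_j=1-c_j$ for Radau IIA.*

*Proof.* The polynomial $r(t)=\omega(t)\sum_kx_k/(t-c_k)$ has degree less than $q$. Its Legendre expansion shows that

$$\int_0^1t(1-t)\,r'^2\,dt\le q(q-1)\int_0^1r^2\,dt.$$

The quadrature rule evaluates both integrals exactly. Its weights are $1/(c_j(1-c_j)\omega'(c_j)^2)$ for Gauss and $4/(c_j\omega'(c_j)^2)$ for Radau; cf. [1, 25.4.29, 25.4.31]. Now $r(c_j)=\omega'(c_j)x_j$ for all $j$, and $r'(c_j)=\omega'(c_j)(Hx)_j$ for $j\in S$. Dropping the terms $j\notin S$ on the left gives the result. □

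Let $y=T_Su$, and let $x$ equal $y$ off $S$ and vanish on $S$. By (1.5), $x^TWy=0$, that is,

$$\|x\|_\Delta^2=\sum_{j\in S}(Hx)_j\,u_j.\tag{4.1}$$

For Gauss, Lemma 4.1 and the Cauchy-Schwarz inequality yield

$$\|x\|_\Delta^2\le2q(q-1)\sum_{j\in S}u_j^2.\tag{4.2}$$

Since $\Delta_i\ge2$, we have $|x|\le q^{3/2}|u|$. Thus every coupling matrix has row sums at most $q^{3/2}$, and $\kappa\le q^{3/2}$.

For Radau IIA we have $|x|\le\sqrt2\|x\|_\Delta$ and $\sum_{j<q}(1-c_j)^{-1}=(q^2-1)/2$. Let $|u|\le1$. By Lemma 4.1 and Cauchy-Schwarz, the terms $j<q$ in (4.1) total at most $q^2\|x\|_\Delta$. The term $j=q$, if present, is at most $q^2|x|/2$. Hence $\|x\|_\Delta\le(1+2^{-1/2})q^2$, and $\kappa\le(1+\sqrt2)q^2$.

**4.3. The Jacobi matrix.** A $2\times2$ principal submatrix of (1.8) gives

$$\kappa\ge\frac1{|c_i-c_j|\sqrt{\Delta_i\Delta_j}}>0,\qquad i\ne j.\tag{4.3}$$

It therefore suffices to prove the lower bounds of Theorem 3 for large $q$.

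The Gauss nodes are $\sin^2(\phi_j/2)$, where by Bruns' inequalities [18, Theorem 6.21.2]

$$\frac{(2j-1)\pi}{2q+1}\le\phi_j\le\frac{2j\pi}{2q+1}.$$

The Radau polynomial alternates in sign at these points, so the $j$th Radau node exceeds the $j$th Gauss node. Hence the Radau nodes $c_{q-2}$ and $c_{q-1}$ lie in $(1-\varepsilon,1)$, with $\varepsilon=9\pi^2/(2q+1)^2$. By (4.3), $\kappa\ge2(1-\varepsilon)/\varepsilon$. This proves Theorem 3 for Radau IIA.

For Gauss, however,

$$(R_0)_{ij}=\frac{\sin^2\phi_i}{|\cos\phi_i-\cos\phi_j|}\le\frac1{|\sin\frac12(\phi_i-\phi_j)|}\le\frac{2q+1}{|i-j|}.$$

The spectral radius of $R_0$ is thus $O(q\log q)$, and we need other coupling matrices.

**4.4. The lower bound for Gauss.** We shall show that the value at one stage can depend on a fixed fraction of the other stages, with average weight of order $\sqrt q$.

Let $x$ be a complex vector supported on a set $C$, and let $\zeta$ be real and different from the nodes in $C$. Partial fractions give

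$$\Bigl|\sum_{j\in C}\frac{x_j}{\zeta-c_j}\Bigr|^2=\sum_{j\in C}\frac{|x_j|^2}{(\zeta-c_j)^2}+2\sum_{j\in C}\frac{\operatorname{Re}(\bar x_j(Hx)_j)}{\zeta-c_j}.\tag{4.4}$$

The application of such an identity to eigenvectors goes back to Montgomery and Vaughan [15]. The commutator in the next proof is familiar from the Calogero-Moser system [11].

**Lemma 4.2.** *Let $\hat H=H_{EE}$ for a set $E$ of indices, and let $\zeta\in[0,1]$ satisfy $|\zeta-c_j|\ge\frac13$ for $j\in E$. Put*

$$g=\bigl((c_j-\zeta)^{-1}\bigr)_{j\in E},\qquad v(s)=(sI-\hat H)^{-1}g.$$

*Then*

$$\|v(s)\|_2^2\le9\bigl((\operatorname{Re}s)^{-2}+3\bigr),\qquad\operatorname{Re}s>0.\tag{4.5}$$

*Moreover, for each $\Lambda>0$ there is $\beta>0$, depending only on $\Lambda$, such that every real $\xi$ with $\|\xi\|_2=1$ and $\|\hat H\xi\|_2\le\Lambda$ satisfies $\max_{5\le s\le6}|\xi^Tv(s)|\ge\beta$.*

*Proof.* Let $\hat Hu_k=\mathrm i\lambda_ku_k$, with $\lambda_k$ real and the $u_k$ an orthonormal basis. The matrix $X=\operatorname{diag}(c_j-\frac12)$ satisfies $X\hat H-\hat HX=ee^T-I$, so

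$$\mathrm i(\lambda_l-\lambda_k)\,u_k^*Xu_l=(u_k^*e)(e^Tu_l)-\delta_{kl}.$$

Taking $k=l$ gives $|e^Tu_k|=1$. Since $\|X\|_2\le\frac12$, it follows that

$$|\lambda_k-\lambda_l|\ge2,\qquad k\ne l.\tag{4.6}$$

For $x=u_k$ the last sum in (4.4) vanishes. Hence the numbers $\hat g_k=u_k^*g$ satisfy $1\le|\hat g_k|\le3$. By (4.6),

$$\sum_k|s-\mathrm i\lambda_k|^{-2}\le(\operatorname{Re}s)^{-2}+2(1+3^{-2}+5^{-2}+\cdots),$$

and (4.5) follows.

Next write

$$\Phi(s):=\xi^Tv(s)=\sum_k\frac{\alpha_k\hat g_k}{s-\mathrm i\lambda_k},\qquad\alpha_k=\xi^Tu_k.$$

We have $\sum|\alpha_k|^2=1$ and $\sum\lambda_k^2|\alpha_k|^2\le\Lambda^2$. The indices with $|\lambda_k|\le2\Lambda$ thus carry at least $\frac34$ of the first sum, and there are at most $2\Lambda+1$ of them. One of them, say $l$, has $|\alpha_l|\ge\alpha:=(3/(8\Lambda+4))^{1/2}$. Since $\sum_{k\ne l}(\lambda_k-\lambda_l)^{-2}<1$,

$$|\Phi(\alpha/4+\mathrm i\lambda_l)|\ge4-3=1.$$

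For fixed $\Lambda$, all the functions $\Phi$ that can occur form a normal family in $\operatorname{Re}s>0$, by (4.5). Each has modulus at least $1$ somewhere on the compact segment $\alpha/4+\mathrm i[-2\Lambda,2\Lambda]$. By Montel's theorem and the identity theorem, no sequence of them tends to zero on $[5,6]$. □

Put $\psi_j=(4j-1)\pi/(4q+2)$ and $c(\psi)=\sin^2(\psi/2)$. Tricomi's formula for the Legendre zeros [19; 1, 22.16.6] implies

$$c_j=c(\psi_j)+O(q^{-2}),\tag{4.7}$$

uniformly for $\psi_j$ in a compact subinterval of $(0,\pi)$. Let $\Gamma_1=[\pi/4,\pi/3]$, $\Gamma_2=[2\pi/3,3\pi/4]$, and for $\mu=1,2$ put

$$I_\mu=\{j:\psi_j\in\Gamma_\mu\},\qquad E_\mu=\{j\text{ even}: j,\,j+1\in I_\mu\}.$$

For large $q$, nodes in $I_1$ are at distance at least $\frac13$ from nodes in $I_2$. Within either set, $2\le\Delta_j\le5$, and consecutive nodes differ by at most $2/q$.

**Lemma 4.3.** *There is an absolute constant $\Lambda$ such that, for large $q$ and $E=E_\mu$, some $\xi\in\mathbb R^E$ satisfies*

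$$\|\xi\|_2=1,\qquad|\xi|\le\Lambda q^{-1/2},\qquad\|\hat H\xi\|_2\le\Lambda.$$

*Proof.* Fix a nonzero smooth real function $\chi$ supported in the interior of $\Gamma_\mu$, and let $x_j=(-1)^{j/2}\chi(\psi_j)$, $j\in E$. Then $|x|=O(1)$, and $\|x\|_2^2$ has exact order $q$. It suffices to show that $|\hat Hx|=O(1)$ and to normalize.

By (4.7), replacing each node $c_j$ by $c(\psi_j)$ changes $\hat H_{jk}$ by $O(|j-k|^{-2})$. It therefore changes $(\hat Hx)_j$ by $O(1)$. Define

$$V(\psi,t)=\frac{t\,\chi(\psi+t)}{c(\psi)-c(\psi+t)},\qquad Q(\psi,t)=\frac{V(\psi,t)-V(\psi,-t)}t,$$

with $V=0$ when $\psi+t$ is outside the support of $\chi$. Since $c'>0$ on $(0,\pi)$, both functions are smooth on $\Gamma_\mu\times\mathbb R$ and have compact support.

Let $\ell=4\pi/(2q+1)$, the spacing of the $\psi_j$ with $j$ even. For large $q$, every even $j$ with $\chi(\psi_j)\ne0$ belongs to $E$. After the replacement of the nodes, pairing the indices $j\pm2n$ turns $(\hat Hx)_j$ into

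$$(-1)^{j/2}\sum_{n\ge1}(-1)^nQ(\psi_j,n\ell).$$

This alternating sum is bounded by $\int_0^\infty|\partial_tQ(\psi_j,t)|\,dt=O(1)$. □

*Completion of the proof of Theorem 3.* Let $q$ be large, $i\in I_2$, $E=E_1$ and $\zeta=c_i$. By Lemmas 4.2 and 4.3 there is $s\in[5,6]$ for which $v=v(s)$ satisfies

$$\|v\|_1\ge|\xi^Tv|/|\xi|\ge\beta\sqrt q/\Lambda.\tag{4.8}$$

Put $C=E\cup\{i\}$. Take $d_i=0$ and $d_j=s-\Delta_j\ge0$ for $j\in E$, and let $d_j\to\infty$ for $j\notin C$. Write $\Delta'_j=\Delta_j+d_j\le6$ for $j\in C$. The equations for $y=T(D)u$ tend to the nonsingular system

$$y_j=u_j\ \ (j\notin C),\qquad \Delta_j'y_j+(Hy)_j=d_ju_j\ \ (j\in C).$$

Consequently row $i$ of $T(D)$ has a limit. Its entry in a column $l\notin C$ is $(Hx)_l$, where $x$ is supported on $C$ and solves the transposed system

$$\Delta'_jx_j-(Hx)_j=\delta_{ij},\qquad j\in C.\tag{4.9}$$

The equations with $j\in E$ give $x_E=x_iv$. Multiplying (4.9) by $x_j$ and summing gives $\sum\Delta_j'x_j^2=x_i$. Since $x\ne0$, we obtain from (4.5)

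$$\frac1{170}\le x_i=\frac1{\Delta_i+s\|v\|_2^2}\le\frac12.$$

For $l\in E$ apply (4.4) at the point $c_{l+1}$, and substitute (4.9):

$$(Hx)_{l+1}^2=\sum_{j\in C}x_j^2\Bigl(\frac1{c_{l+1}-c_j}+\Delta_j'\Bigr)^2-\sum_{j\in C}(\Delta_j'x_j)^2-\frac{2x_i}{c_{l+1}-c_i}.$$

The second sum is at most $6x_i\le3$, and the last term has modulus at most $3$. Keeping only $j=l$ in the first sum, we find $|(Hx)_{l+1}|\ge\frac12q|x_l|-\sqrt6$. Hence by (4.8)

$$\sum_{l\in E}|(Hx)_{l+1}|\ge\frac{\beta}{340\Lambda}\,q^{3/2}-\sqrt6\,q\ge a\,q^{3/2},$$

with an absolute $a>0$, when $q$ is large.

By Lemma 2.1 the limiting row is a convex combination of $i$th rows of matrices $T_S$ with $i\notin S$. Therefore some $S_i\not\ni i$ satisfies

$$\sum_{j\in I_1}|(T_{S_i})_{ij}|\ge a\,q^{3/2}.$$

The same argument applies with $I_1$ and $I_2$ interchanged. Choose the remaining rows arbitrarily, and let $m$ be the indicator vector of $I_1\cup I_2$. The resulting coupling matrix satisfies $Rm\ge aq^{3/2}m$, so $\kappa\ge aq^{3/2}$. □

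## 5. Algorithmic consequences

If $Y^*$ is the zero of $G$, then (1.6) gives $|Y-Y^*|\le K|G(Y)|$ throughout $B$. Below the threshold, the residual stopping test supported by [2, Corollary 4.2] thus needs neither slow variation nor an accurate prediction. Its constant necessarily deteriorates as the threshold is approached.

**Corollary 5.1.** *Let the nodes be distinct and $1<\kappa<1/\theta$. Any $K$ for which (1.6) holds on all linear problems that are negative dominant with margin $\delta$ satisfies*

$$K+1\ge\frac{(1-\theta)\kappa}{1-\theta\kappa}.$$

*Proof.* For $\theta'\in(1/\kappa,1)$, Theorem 2 with $\theta'$ in place of $\theta$ gives $\mathbf J=\operatorname{diag}(J_i)$ and $Y\ne0$ with $LY=0$. Multiply the off-diagonal entries of $\mathbf J$ by $\theta/\theta'$, and call the resulting matrices $\tilde{\mathbf J}$ and $\tilde L$. Then $|\tilde L^{-1}|\le K$, and

$$Y=(\tilde L^{-1}-I)\,\tilde{\mathbf J}^{-1}(\mathbf J-\tilde{\mathbf J})\,Y.$$

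Factoring out the diagonal shows that $|\tilde{\mathbf J}^{-1}(\mathbf J-\tilde{\mathbf J})|\le(\theta'-\theta)/(1-\theta)$. Take norms and let $\theta'\downarrow1/\kappa$. □

Dominance alone cannot make an old Jacobian useful. For backward Euler on $y'=-dy$, with $-d_0$ in the iteration matrix, the modified Newton error is multiplied at each iteration by $h(d_0-d)/(1+hd_0)$, which is unbounded in $d$. The nonlinear Jacobi iteration does converge. For each $k$ it solves the $q$ equations belonging to component $k$ for $y^k$, with the other components held at their old values.

**Corollary 5.2.** *Let $\theta\kappa<1$, and let Assumption 1.1 hold with $\gamma=0$ and $\tau=\infty$. For every $h>0$ this iteration is well defined and converges from every starting value. With $\lambda$ and $m$ as in the proof of Theorem 1, each sweep multiplies $\|Y-Y^*\|_m$ by at most $\theta\lambda$.*

*Proof.* Each subsystem is uniquely solvable by Theorem 1 with $N=1$. Subtract the equations for $Y^*$, and use the mean of row $k$ of $f_y$ along the connecting segments. As in (3.1), the new error in component $k$ is $T(D_k)u^k$, with $\|u^k\|_m\le\theta\|Y-Y^*\|_m$. Apply Lemma 2.2. □

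Small systems can tolerate stronger coupling than large ones.

**Corollary 5.3.** *For the Gauss formula in dimension $N$, the conclusions of Theorem 1 hold whenever $\theta q\sqrt N<1$, with constants depending only on $q$, $N$ and $\theta$.*

*Proof.* Use the coordinates of §4. By (4.2) and $\Delta_j\ge2$, we have $\|T_S\|_\Delta^2\le1+q(q-1)\le q^2$. Hence $\|T(D)\|_\Delta\le q$. In the norm $\|Y\|^2=\sum_k\|y^k\|_\Delta^2$, the vectors in (3.1) satisfy $\|u^k\|_\Delta\le\theta\|Y\|$. Therefore

$$\|Y\|\le(1+q)\|r\|+\theta q\sqrt N\,\|Y\|.$$

This bounds $L^{-1}$, and the rest of the proof of Theorem 1 is unchanged. □

Singularity at $\theta=O(q^{-3/2})$ thus requires a dimension proportional to $q$. The bound $N\le q$ in Theorem 2 has the right order.

## 6. The prototype problem revisited

We first verify the table. If $A$ is triangular with positive diagonal, every coupling matrix is strictly triangular, so $\kappa=0$. For a P-matrix of order two, $\kappa^2=|a_{12}a_{21}|/(a_{11}a_{22})$, which gives the first two lines.

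For $q=3$, the nonzero choices for row $i$ are row $i$ of $R_0$ and the rows with a single entry $|a_{ij}|/a_{jj}$ in a column $j\ne i$. For Gauss, the vector $m=(c_1,c_2,c_3)^T$ satisfies $R_0m=\sqrt{5/3}\,m$. Also $|a_{ij}|m_j/(a_{jj}m_i)<1.22<\sqrt{5/3}$ for $i\ne j$. Hence $\kappa=\sqrt{5/3}$.

For Radau IIA take the first two rows of $R_0$ and $S_3=\{2\}$. This gives

$$R\approx\begin{pmatrix}0&0.36215&0.07852\\4.60215&0&1.35852\\0&1.75465&0\end{pmatrix},\qquad m\approx\begin{pmatrix}0.20519\\1\\0.84088\end{pmatrix},$$

where $m$ is the Perron vector and the Perron root is approximately $2.0867$. Every other choice of a row has a smaller product with $m$; the closest is row 3 of $R_0$, with $1.7334$ against $1.7546$. Thus $\kappa\approx2.087$.

Now apply the three-stage Gauss formula to (1.1), with $t_n=0$, $h=1$, $y_n=0$, and

$$\varphi(c_1)=\varphi(c_3)=1,\qquad\varphi(c_2)=0.$$

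In the coordinates of §4,

$$W=\begin{pmatrix}5&-\eta&-\eta/2\\ \eta&2&-\eta\\ \eta/2&\eta&5\end{pmatrix},\qquad\eta=\sqrt{20/3}.$$

Let $x$ and $v$ be the stage vectors of the two components. The stage equations are

$$(Wx)_j=-d(x_j-\theta v_j),\qquad (Wv)_j=0\qquad(j=1,3),$$

$$(Wx)_2=0,\qquad(Wv)_2=-d(v_2+\theta x_2).$$

The equations for $v$ give $v_3-v_1=-3\eta v_2/8$, $v_3+v_1=-v_2/4$, and $(d+\frac92)v_2=-d\theta x_2$. Those for $x$ then give

$$x_2=-\frac{5d\theta(3d+14)}{4(3d^2+50d+180)}\,v_2.$$

The system is therefore singular exactly when

$$\theta^2=\frac{2(2d+9)(3d^2+50d+180)}{5d^2(3d+14)}.$$

The right side tends to $\infty$ as $d\to0$ and to $4/5$ as $d\to\infty$. Every $\theta\in(2/\sqrt5,1)$ thus gives a singular step for some $d$; at $d=100$ the value is $\theta\approx0.968$. With at most three components, Theorem 2 gives singular steps for every $\theta\in(\sqrt{3/5},1)$. By Theorem 1 there are none for $\theta<\sqrt{3/5}$, in any dimension.
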